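# Stochastic Stability Thresholds of the Nonlinear Complementary Attitude and Pose Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when white sensor noise destabilizes the nonlinear complementary filter with bias integrators. The filter is the attitude filter of Mahony, Hamel and Pflimlin in cascade with a landmark position loop on $\mathbb{SE}(3)$, without leakage or projection. For isotropic unbiased direction sensors and a body at rest, a closed-form number $\delta$ settles the question. The attitude loop is positive recurrent for $\delta<0$, null recurrent for $0\le\delta\le2$, and transient for $\delta>2$. Its stationary gyro-bias error has a finite $p$th moment exactly when $p<-\delta$. Apart from borderline cases, the same thresholds hold under uniform rotation.

For general sensor geometry, with one degenerate exception, and any prescribed motion with bounded position and bounded Lipschitz angular velocity, all errors are bounded in mean square if the direction noise and direction biases are small. This holds however strong the isotropic velocity noise is. High moments of the gyro-bias error are always unbounded. Finally, for every tuning and every positive level of direction noise, arbitrarily small constant direction biases of rank at least two cause almost sure divergence along a suitable fast periodic motion.

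## 1. Introduction

The attitude and position of a rigid body are usually estimated by integrating velocity measurements and correcting the result with body-frame observations of known directions and landmarks. The nonlinear complementary filter [2] does this with a proportional correction and an integrator that estimates the gyro bias. Related observers on $\mathbb{SE}(3)$ appear in [3–6]. With exact vector measurements and no noise, the attitude filter converges almost globally, under standard assumptions, for all positive gains.

Hashim, Brown and McIsaac [1] pointed out that these designs ignore noise. They reported a simulation in which the observer of [3] loses stability, and proposed a stochastic filter based on a quartic potential. Their analysis has noise only in the velocity measurements, while their simulation also has noise and bias in the vector measurements. This leaves their motivating question open: which sensor errors destabilize a deterministic complementary filter, and at what level?

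The closest earlier results omit the integrator. They include convergence in distribution of discrete-time invariant filters [7] and robustness to bounded disturbances [8]. The attitude state is then compact and cannot escape. Global exponential convergence with bias estimation has been obtained by adding resets [6] or by leaving the group [9]. We know of no earlier stochastic stability threshold for the filter of [2] with its integrator. For that filter, in cascade with a position loop, this paper shows that

1) velocity noise of any intensity is tolerated when the direction sensors are accurate enough, while direction noise always makes high moments unbounded and, if strong, causes divergence (Theorem 1);

2) for isotropic unbiased sensors on a resting or uniformly rotating body, the thresholds and the critical moment have a closed form (Theorem 2); and

3) no tuning is stable along all motions once the direction sensors have both noise and small constant biases of rank at least two (Theorem 3).

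A large bias error makes the estimate spin, and the spin averages away most of the restoring action of the integrator. The remainder has the same order as the outward drift caused by noise. The planar version of this weak restoring action is familiar from phase-locked loops [10], and similar effects occur in oscillator and rotor chains [11, 12]. We use Lamperti's test functions [13, 14] and an excursion decomposition as in [15]. The additional difficulty on $\mathbb{SO}(3)$ is that the spin axis is itself a diffusion driven by the body's motion. We control it by an entropy estimate.

Section 2 fixes notation. Section 3 formulates the problem and proves four lemmas. Section 4 contains the theorems, Section 5 gives an example, and Section 6 concludes.

## 2. Mathematical Notation and Background

The Euclidean and operator norms are written $\|\cdot\|$, the identity is $\mathbf I$, and $[a]_\times b=a\times b$. A pose is a pair $(R,P)$ with $R\in\mathbb{SO}(3)$ and $P\in\mathbb R^3$. As in [1], $\|R\|_I=\frac14\mathrm{Tr}(\mathbf I-R)$, which equals $\frac12$ for a rotation through $90^\circ$.

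On the unit sphere, $\nabla$ is the tangential gradient and integrals use normalized area. Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-2$. Stratonovich differentials are marked by $\circ$. For a sequence, $\Delta\xi_j=\xi_{j+1}-\xi_j$. Positive constants $c,C$ may change from line to line.

We use the following standard facts [16, Ch. 4]. A non-exploding diffusion with smooth coefficients and nondegenerate noise on a connected manifold is transient, null recurrent or positive recurrent. It is positive recurrent exactly when it has an invariant probability, which is then unique and is the limit of its laws. In the other two cases, the probability of each compact set tends to zero.

## 3. Problem Formulation in Stochastic Sense

The body obeys $\dot R=R[\Omega]_\times$ and $\dot P=RV$. Unit directions $v_1,\dots,v_{N_R}$ and a landmark $P_0$ are known. The sensors give

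$$d\Theta=(\Omega+b_\Omega)dt+\sqrt q\,dW_\Omega,\qquad dS=(V+b_V)dt+\sqrt{q_V}\,dW_V,$$

$$dy_i=z_i\,dt+\sqrt{r_i}\,dW_i,\qquad z_0=R^\top(P_0-P)+\beta_0,\qquad z_i=R^\top v_i+\beta_i\quad(i\ge1).$$

The $W$'s are independent standard Brownian motions in $\mathbb R^3$. The biases $b_\Omega,b_V,\beta_i$ are constant, and $q,q_V,r_0\ge0$. Sums over $i$ run over $i\ge1$.

**Assumption 1.** At least two directions are non-collinear, and $r_i>0$ for $i\ge1$.

**Assumption 2.** The motion is deterministic, $V$ is continuous, $P$ is bounded, $\Omega$ is Lipschitz, and $\bar\Omega=\sup_t\|\Omega\|<\infty$.

Both assumptions hold throughout. With positive weights $k_i$ and positive gains, the filter is

$$d\hat R=\hat R[\circ d\Theta-\hat b_\Omega dt+k_P\circ d\varsigma]_\times,\quad d\hat b_\Omega=-k_I\,d\varsigma,\quad d\varsigma=\sum k_i(\circ dy_i)\times\hat R^\top v_i,\tag{1}$$

$$\begin{aligned}d\hat z&=-(\circ d\Theta-\hat b_\Omega dt)\times\hat z-(dS-\hat b_Vdt)+l_P(dy_0-\hat z\,dt),\\ d\hat b_V&=l_I(dy_0-\hat z\,dt),\qquad \hat P=P_0-\hat R\hat z.\end{aligned}\tag{2}$$

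The attitude loop (1) is the explicit complementary filter of [2]. Put $\tilde b=b_\Omega-\hat b_\Omega$ and $\tilde b_V=b_V-\hat b_V$.

**Definition 1.** For $p>0$, the filter is *$p$-bounded* if, from every initial estimate,

$$\sup_t\mathbb E\big[\|\tilde b\|^p+\|\tilde b_V\|^{p/2}+\|P-\hat P\|^{p/2}\big]<\infty .$$

It *diverges* if, from every initial estimate, almost surely

$$\|\tilde b(t)\|\to\infty\quad\text{and}\quad\liminf_{t\to\infty}\frac1t\int_0^t\|R^\top\hat R\|_I\,dt'\ge\frac12 .$$

A 4-bounded filter has all its errors bounded in mean square. Define

$$M=\sum k_iv_iv_i^\top,\quad B=\sum k_iv_i\beta_i^\top,\quad A=MR+B,\quad \bar A=\|M\|+\|B\|,$$

$$\Sigma=\sum k_i^2r_i(\mathbf I-v_iv_i^\top),\quad s=\tfrac13\mathrm{Tr}\,\Sigma,\quad \sigma=\sum k_iz_i\times\hat R^\top v_i,$$

$$Q=q\mathbf I+k_P^2\Sigma,\quad D=\lambda_{\min}(Q)>0,\quad J=\tfrac12\big((\mathrm{Tr}\,Q)\mathbf I-Q\big).$$

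The sensors are *isotropic* if $M=\frac12\mathbf I$ and $\Sigma=s\mathbf I$. Three orthonormal directions with $k_i=\frac12$ and $r_i=2s$ are an example. Our potential function is

$$H=\|\tilde b\|^2-2k_I\mathrm{Tr}(A^\top\hat R)+6k_I\bar A+1\ \ge\ 1+\|\tilde b\|^2 .$$

**Lemma 1.** There are Brownian motions $N$ and $\Xi$, with covariances $\Sigma$ and $Q$, such that $\Xi-k_PN$ is independent of $N$ and

$$d\hat R=\hat R[\Omega+\tilde b+k_P\sigma]_\times dt+[\circ d\Xi]_\times\hat R,\qquad d\tilde b=k_I\sigma\,dt+k_I\hat R^\top dN,\tag{3}$$

$$dH=(3k_I^2s-2k_I\lambda)dt+2k_I(\hat R\tilde b)^\top dN-2k_I(\hat R\sigma)^\top d\Xi,\tag{4}$$

where $\lambda=k_P\|\sigma\|^2-\mathrm{Tr}(A^\top J\hat R)+\mathrm{Tr}(B^\top\hat R[\Omega]_\times)$.

**Proof.** Set $N=\sum k_i\sqrt{r_i}\,(\int\hat R\circ dW_i)\times v_i$ and $\Xi=k_PN+\sqrt q\int\hat R\circ dW_\Omega$. Since $(dW_i\times a)\times dW_i=2a\,dt$, the Itô correction of $\hat R\circ dW_i$ is parallel to $v_i$ and disappears from $N$. The corrections of $\hat R\circ dW_\Omega$ and $\hat R^\top\circ dN$ vanish because $dW_\Omega\times dW_\Omega=dN\times dN=0$. Lévy's characterization gives the stated laws, and (3) follows.

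The Itô correction in the equation for $\hat R$ is $-J\hat R\,dt$. Itô's formula, with $\mathrm{Tr}(A^\top\hat R[a]_\times)=a^\top\sigma$ and $\dot A=(A-B)[\Omega]_\times$, gives (4). ∎

Consider a block $[t_0,t_0+\tau]$ and condition on the past at $t_0$. Write $\tilde b(t_0)=\omega n$, with $\omega\ge0$ and $\|n\|=1$. The *spin average* of $f(t,\hat R)$ is

$$\bar f(t,u)=\frac1{2\pi}\int_0^{2\pi}f(t,Ye^{\theta[n]_\times})\,d\theta,$$

where $Y$ is any rotation with $Yn=u$. Put $m=An$, $\phi=m^\top u$ and $g=\|\nabla\phi\|^2=\|m\|^2-\phi^2$. Let $u(t)$ solve

$$du=k_P(m-\phi u)dt+\circ d\Xi\times u,\qquad u(t_0)=\hat R(t_0)n,\tag{5}$$

and write $\langle h\rangle=\tau^{-1}\int_{t_0}^{t_0+\tau}\mathbb E\,h(t,u(t))\,dt$.

**Lemma 2.** Fix $\tau$, and let $f$ be bounded and Lipschitz. Uniformly in $t_0$ and the state at $t_0$, both

$$\sup_{t_0\le t\le t_0+\tau}\mathbb E\|\hat Rn-u\|\quad\text{and}\quad\Big|\frac1\tau\mathbb E\int_{t_0}^{t_0+\tau}f(t,\hat R)\,dt-\langle\bar f\rangle\Big|$$

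are $O((1+\omega)^{-1/2})$. Moreover, $\bar\sigma=A^\top u\times n$ and

$$\bar\lambda=k_P(g+G)-m^\top Ju+\Omega^\top(B^\top u\times n),\tag{6}$$

$$G=\|n\times A^\top u\|^2+\tfrac12(X_{11}+X_{22})^2+\tfrac12(X_{21}-X_{12})^2 .$$

Here $X=Y^\top A$ is written in a right-handed orthonormal basis with third vector $n$.

**Proof.** We may assume $\omega\ge1$. Put $h=\tilde b-\tilde b(t_0)$ and $Y(t)=\hat Re^{-\omega(t-t_0)[n]_\times}$. Let $d\Psi=[\circ d\Xi]_\times\Psi$ with $\Psi(t_0)=\mathbf I$. By (3), the drift of $Y$ is $O(1+\|h\|)$. Hence $Y,h,\Psi$ have increments $O(\sqrt t)$ over times $t\le\tau$, in every $L^k$ and uniformly in $\omega$.

Split the block into periods of length $2\pi/\omega$, and freeze $Y,h,\Psi$ and the explicit time dependence on each period. This replaces the time integral of $f$ by that of $\bar f(t,\hat Rn)$, with $L^1$ error $O(\omega^{-1/2})$. The same argument applies to

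$$\frac d{dt}(\Psi^\top\hat Rn)=\Psi^\top\hat R\big((\Omega+h+k_P\sigma)\times n\big).$$

The spin average of $\hat R$ is $un^\top$, so the terms in $\Omega+h$ average to zero. The term $\hat R(\sigma\times n)=(\sum k_i\hat Rz_i\times v_i)\times\hat Rn$ averages to $(u\times m)\times u=m-\phi u$. Gronwall's inequality for $\Psi^\top(\hat Rn-u)$ proves the first estimate, and the second follows.

Substituting $un^\top$ for $\hat R$ gives $\bar\sigma$ and the last two terms of (6). Finally,

$$\sigma=(X_{32}-X_{23},\,X_{13}-X_{31},\,X_{21}-X_{12})^\top .$$

The spin fixes the third row of $X$ and rotates $(X_{13},X_{23})$, whose squared length is $g$. It makes $\sigma_3$ a sinusoid with squared amplitude $(X_{11}+X_{22})^2+(X_{21}-X_{12})^2$. Thus $\|\sigma\|^2$ averages to $g+G$. ∎

For isotropic sensors with $B=0$, put $\gamma=(Rn)^\top u$. Choosing $Y$ so that $2X$ is a rotation about an axis perpendicular to $n$ gives

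$$\phi=\frac\gamma2,\quad g=\frac{1-\gamma^2}4,\quad G=\frac{3+2\gamma-\gamma^2}8,\quad\bar\lambda=k_P(g+G)-D\phi.\tag{7}$$

**Lemma 3.** As $\tau\to\infty$, uniformly in $t_0$, $n$ and $u(t_0)$:

1) $-o(1)\le D\langle\phi\rangle\le k_P\langle g\rangle+o(1)$;

2) $\langle\|Zu\|^2\rangle\ge\alpha^2/(6+4k_P\bar A/D)-o(1)$ for every bounded deterministic matrix function with $\|Z(t)\|\ge\alpha$;

3) $|\langle m^\top Ju\rangle|\le k_P\bar A^2\|\Sigma\|\|\Sigma^{-1}\|+o(1)$.

**Proof.** The diffusion (5) is uniformly elliptic with uniformly bounded smooth coefficients. For $t>t_0$ it has a positive density $\rho$, which is uniformly bounded at time $t_0+1$. Removing the first unit of time changes averages of bounded functions by $o(1)$. Averages of the Fisher information $\mathcal I=\int\|\nabla\rho\|^2/\rho$ will be taken over the remaining interval.

Rotation fields are divergence free and $Q\succeq D\mathbf I$. Therefore

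$$\frac d{dt}\int\rho\ln\rho\le k_P\int\nabla\phi\cdot\nabla\rho-\frac D2\mathcal I=2k_P\mathbb E\phi-\frac D2\mathcal I .$$

Since $\int\rho\ln\rho\ge0$, integration gives

$$D\langle\mathcal I\rangle\le4k_P\langle\phi\rangle+o(1).\tag{8}$$

This proves the lower bound in 1). Cauchy–Schwarz gives $4\langle\phi\rangle^2\le\langle g\rangle\langle\mathcal I\rangle$. Hence $D\langle\phi\rangle^2\le k_P\langle g\rangle\langle\phi\rangle+o(1)$, which proves the upper bound.

For 2), at each time choose a unit vector $\ell$ such that $\|Zu\|\ge\alpha|h|$, where $h=\ell^\top u$. The Laplacian of $h^2/2$ is $1-3h^2$, so

$$|1-3\mathbb Eh^2|=\Big|\int h\nabla h\cdot\nabla\rho\Big|\le(\mathcal I\,\mathbb Eh^2)^{1/2}.$$

Squaring gives $\mathbb Eh^2\ge1/(6+\mathcal I)$. Now apply Jensen's inequality and (8).

For 3), use

$$\frac d{dt}\mathbb Eu=-J\,\mathbb Eu+k_P\big(\mathbf I-\mathbb E[uu^\top]\big)m.\tag{9}$$

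As $D\mathbf I\preceq J\preceq\|Q\|\mathbf I$, we have $\|\mathbb Eu\|\le e^{-D(t-t_0)}+k_P\bar A/D$. Also $\|Q\|/D\le\|\Sigma\|\|\Sigma^{-1}\|$. ∎

We now use consecutive blocks, with $\mathbb E_j$ denoting conditioning at time $j\tau$. Call a sequence $\xi_j\ge1$ *admissible* if

$$\xi_j=H(j\tau)+\theta^\top\tilde b(j\tau)+\psi_j,$$

where $\theta$ is constant and $\psi_j$ is adapted and uniformly bounded. Define

$$\mu_j=k_I^2\tau\langle u^\top\Sigma u\rangle,\qquad\delta_j=\mathbb E_j\Delta\xi_j/\mu_j .$$

The $\mu_j$ lie between positive constants, and the $\delta_j$ are bounded. For $\xi_j=H(j\tau)$, (4) and Lemma 2 give

$$\delta_j=\frac{3s-2\langle\bar\lambda\rangle/k_I}{\langle u^\top\Sigma u\rangle}+O(\xi_j^{-1/4}).\tag{10}$$

For any admissible sequence, $\Delta\xi_j$ equals $2k_I\omega\int(\hat Rn)^\top dN$ plus a term bounded in every conditional $L^k$. Thus

$$\mathbb E_j(\Delta\xi_j)^2=4\mu_j\xi_j\big(1+O(\xi_j^{-1/4})\big),\qquad\mathbb E_j|\Delta\xi_j|^k\le C_k\xi_j^{k/2}.$$

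Apply Taylor's formula on $\{|\Delta\xi_j|\le\xi_j/2\}$ and the high moment bounds on its complement. For each real $a\ne0$,

$$\begin{aligned}\mathbb E_j\Delta(\xi_j^a)&=a\mu_j\xi_j^{a-1}\big(\delta_j+2a-2+O(\xi_j^{-1/4})\big),\\ \mathbb E_j\Delta\ln\xi_j&=\mu_j\xi_j^{-1}\big(\delta_j-2+O(\xi_j^{-1/4})\big).\end{aligned}\tag{11}$$

**Lemma 4.** Let $\xi$ be admissible. Each bound on $\delta_j$ below is needed only when $\xi_j$ exceeds some constant.

1) If $\delta_j\le\delta_+<2$, then $\tilde b$ almost surely returns to a fixed ball at arbitrarily large times.

2) If $\delta_j\ge\delta_->2$, the filter diverges.

3) If $\delta_j\le\delta_+$ and $0<p<-\delta_+$, the filter is $p$-bounded.

4) If $\delta_j\ge\delta_-$, $p\ge0$ and $p>-\delta_-$, then for every initial law
$$\liminf_{L\to\infty}\ \sup_j\mathbb E[\xi_j^{p/2};\,\xi_j>L]>0.$$
In particular, $\sup_t\mathbb E\|\tilde b\|^p=\infty$ for all $p>\max(0,-\delta_-)$.

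**Proof.** The process $n^\top\tilde b$ has bounded drift, and its quadratic variation rate lies between positive constants. Adding a large constant drift by Girsanov's theorem shows that, for every $L$,

$$\mathbb P_j\{\xi_{j+1}\ge L\}\ge\pi(L)>0\tag{12}$$

uniformly in $j$ and the state. Hence $\limsup\xi_j=\infty$ almost surely. Below, $h_1$ is a sufficiently large constant.

1) By (11), $\ln\xi_j$ is a nonnegative supermartingale until $\xi_j<h_1$. If this never happened after a given time, $\xi_j$ would converge to a finite limit, contradicting (12).

2) Choose $a<0$ with $\delta_-+2a>2$. Then $\xi_j^a$ is a supermartingale above $h_1$. After reaching $L$, the probability of returning below $h\ge h_1$ is at most $(L/h)^a$. Letting $L\to\infty$ gives $\xi_j\to\infty$.

A visit of $\tilde b$ to a fixed ball is followed, with conditional probability at least $\frac12$, by a visit to a larger fixed ball at the next block endpoint. Conditional Borel–Cantelli therefore gives $\|\tilde b(t)\|\to\infty$.

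The spin average of $\|R^\top\hat R\|_I$ is $(3-(Rn)^\top u)/4\ge\frac12$. Lemma 2 and the strong law for bounded martingale differences complete the proof of divergence.

3) Choose $a$ with $p<2a-2<-\delta_+$. By (11), $\mathbb E_j\Delta(\xi_j^a)\le-c\xi_j^{a-1}+C$. Appendix A constructs a process $U$ comparable to $H^2+\|\hat z-z_0\|^2+\|\tilde b_V\|^2$. Its drift and diffusion coefficients are $O(U)$, and $U_j=U(j\tau)$ satisfies

$$\mathbb E_j\Delta(U_j^{a/2})\le-cU_j^{(a-1)/2}+C\xi_j^{a-1}.\tag{13}$$

Put $Z_j=(\xi_j^a+\epsilon U_j^{a/2})^{1/a}$ with $\epsilon$ small, and take $h_1>Z_0$. Then

$$\mathbb E_jZ_{j+1}^b\le Z_j^b-cZ_j^{b-1}\qquad\text{on }\{Z_j\ge h_1\}$$

holds for $b=a$. By Jensen's inequality it also holds for $b=p/2$, which we now fix.

For a fixed $i$ and $k\ge1$, let

$$f_\alpha(k)=\mathbb E[Z_{i+k}^\alpha;\ Z_i<h_1,\ Z_{i+1},\dots,Z_{i+k}\ge h_1].$$

We have $f_a(k)\le C$, uniformly in $i$ and $k$. Hölder's inequality between the exponents $b-1$ and $a$ gives

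$$f_b(k+1)\le f_b(k)-cf_{b-1}(k)\le f_b(k)-cf_b(k)^{1+1/(a-b)}.$$

Thus $f_b(k)\le Ck^{-(a-b)}$, which is summable. Decomposing by the last visit below $h_1$ gives $\sup_j\mathbb EZ_j^b<\infty$. The coefficient bounds on $U$ extend this to $\sup_t\mathbb EU^{p/4}<\infty$. Finally, $\|P-\hat P\|\le\|\hat z-z_0\|+C$.

4) Put $a=1+p/2$, $F(h)=h^a$ and $F_+=\max(F-F(h_1),0)$. By (11),

$$\mathbb E_j\Delta F_+(\xi_j)\ge c\,\mathbf 1\{\xi_j\ge h_1\}.$$

Let $F_L(h)=F(h)\chi(h/L)$, where $\chi$ is smooth, vanishes on $[0,2]$, and equals one on $[3,\infty)$. Taylor's formula and the increment bounds give

$$|\mathbb E_j\Delta F_L(\xi_j)|\le C\xi_j^{a-1}\mathbf 1\{\xi_j>L\}+C/L.$$

The function $F_+-F_L$ is bounded, so its expected increments have Cesàro limit zero. With (12), this yields

$$c\,\pi(h_1)\le C\sup_j\mathbb E[\xi_j^{p/2};\xi_j>L]+C/L.$$

This is the first claim. Applying it with a slightly smaller $p$ gives the second. ∎

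## 4. Stability of the Nonlinear Complementary Filter on $\mathbb{SE}(3)$

Direction noise and direction bias enter through

$$\nu=\frac{k_Is}{k_P},\qquad\zeta=\|B\|\Big(1+\frac{\bar\Omega}{k_P}\Big).$$

### 4.1. Arbitrary Motion

**Theorem 1.** There are constants $c,C>0$, depending only on $M$ and $\Sigma/s$, such that the following hold for all $q,q_V,r_0,\beta_0$ and every motion satisfying Assumption 2.

1) Suppose the eigenvalues of $M$ are not of the form $(\mu,\mu,0)$. If $p>0$ and each of $k_Ps$, $\zeta$ and $(1+p)\nu$ is at most $c$, the filter is $p$-bounded.

2) If $p\nu\ge C(1+\zeta)^2$, then $\sup_t\mathbb E\|\tilde b\|^p=\infty$ from every initial estimate.

3) If $\nu\min(1,k_Ps)\ge C(1+\zeta)^3$, the filter diverges.

4) For isotropic sensors with $B=0$, the filter is $p$-bounded if $0<p<\frac1{2\nu}-3$. The conclusion of 2) holds if $p>\max(0,\frac4{3\nu}-3)$, and the filter diverges if $\nu>\frac43$.

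**Proof.** We apply Lemma 4 to $\xi_j=H(j\tau)$. The errors in Lemma 3 and (10) become arbitrarily small on taking first $\tau$ and then $\xi_j$ large. We suppress them below.

1) First let $B=0$, and suppose $g+G=0$. Then $X$ is block diagonal, with $X_{33}=\phi$ and a symmetric traceless upper block, whose eigenvalues we call $\pm\mu$ with $\mu\ge0$. The singular values $(\mu,\mu,|\phi|)$ of $X$ are the eigenvalues of $M$. The hypotheses imply $\mu>0$ and $\phi\ne0$. Since $-\mu^2\phi=\det M\ge0$, we get $\phi<0$.

By compactness there is $\eta_0>0$, depending only on $M$, such that $\max(g+G,-\phi)\ge\eta_0$ whenever $\|B\|\le\eta_0$. We may also arrange that the second singular value of $A$ is then at least $\eta_0$. It follows that

$$g+G\ge\frac{\eta_0(\phi+\eta_0)}{\bar A+\eta_0}.$$

Lemma 3(1) gives $\langle g+G\rangle\ge\eta_1$ for some $\eta_1=\eta_1(M)>0$.

Set $\Lambda=k_P\langle g+G\rangle-D\langle\phi\rangle$. If $D\bar A\le k_P\eta_1/2$, then $\Lambda\ge k_P\eta_1/2$. Otherwise, use Lemma 3(1) and then Lemma 3(2) with $Z=[n]_\times A^\top$, whose norm is at least $\eta_0$:

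$$\Lambda\ge k_P\langle G\rangle\ge\frac{k_P\eta_0^2}{6+8\bar A^2/\eta_1}.$$

In both cases $\Lambda\ge2\eta k_P$, with $\eta>0$ depending only on $M$.

Since $\|J-D\mathbf I\|\le3k_P^2s$, (6) gives

$$\langle\bar\lambda\rangle\ge k_P(2\eta-3\bar Ak_Ps-\zeta)\ge\eta k_P$$

for small $c$. As $u^\top\Sigma u\le3s$, (10) yields $\delta_j\le1-2\eta/(3\nu)<-p$, again for small $c$. Lemma 4(3) applies.

2) By (6) and Lemma 3(3), $\langle\bar\lambda\rangle\le Ck_P(1+\zeta)^2$. Hence $\delta_j\ge-C(1+\zeta)^2/\nu$, and Lemma 4(4) applies.

3) Lemma 3(2) and $D\ge k_P^2\lambda_{\min}(\Sigma)$ give

$$3s-2\langle u^\top\Sigma u\rangle=2\sum k_i^2r_i\langle(v_i^\top u)^2\rangle\ge\frac{3s}{6+4k_P\bar A/D}\ge\frac{c\,s\min(1,k_Ps)}{1+\zeta}.$$

By the bound in the proof of 2), this exceeds $2\langle\bar\lambda\rangle/k_I$ by a fixed positive amount under the stated condition. Thus $\delta_j\ge\delta_->2$.

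4) In (7), $G\ge\frac14+\frac12\phi$ and $g+G=(5+2\gamma-3\gamma^2)/8\le\frac23$. Lemma 3(1) gives $k_P/4\le\langle\bar\lambda\rangle\le2k_P/3$. Therefore

$$3-\frac4{3\nu}\le\delta_j\le3-\frac1{2\nu},$$

and Lemma 4 finishes the proof. ∎

### 4.2. Exact Thresholds

Define

$$\kappa=\frac{k_P}{q+k_P^2s},\qquad\vartheta=\frac12\Big[1+\Big(1+\frac1\kappa\Big)\Big(\coth\kappa-\frac1\kappa\Big)\Big],\qquad\delta=3-\frac\vartheta\nu .$$

**Theorem 2.** Let the sensors be isotropic, $B=0$, $q>0$ and $\Omega=0$. Consider the diffusion $(R^\top\hat R,\tilde b)$.

1) If $\delta<0$, that is $\nu<\vartheta/3$, it is positive recurrent. For $p>0$, the stationary moment $\mathbb E\|\tilde b\|^p$ is finite if and only if $p<-\delta$. The pose filter is $p$-bounded for these $p$.

2) If $0\le\delta\le2$, it is null recurrent.

3) If $\delta>2$, that is $\nu>\vartheta$, it is transient and the filter diverges.

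4) If $\delta>0$, then $\|\tilde b(t)\|^2/(k_I^2st)$ converges in law to the chi-squared distribution with $\delta$ degrees of freedom.

For any nonzero constant $\Omega$, statements 1)–3) hold with the same $\delta$, except possibly in the cases $\delta=0$, $\delta=2$ and $p=-\delta$.

**Proof.** For constant $\Omega$, isotropy makes the diffusion time-homogeneous, and $q>0$ makes it nondegenerate.

*The exact drift.* Let $\Omega=0$. Under (5), $\gamma$ is a diffusion on $[-1,1]$ with generator

$$\mathcal Af=\frac D2e^{-\kappa\gamma}\big((1-\gamma^2)e^{\kappa\gamma}f'\big)'.$$

Its invariant density is proportional to $e^{\kappa\gamma}$. Under this density,

$$\mathbb E\gamma=\coth\kappa-1/\kappa,\qquad\mathbb E\gamma^2=1-2\mathbb E\gamma/\kappa,$$

so $\mathbb EG=\vartheta/2$. The function $k_Pg-D\phi=\mathcal A\phi$ has mean zero. By (7), $\bar\lambda$ has mean $\lambda_0=k_P\vartheta/2$.

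Define $\psi$ by

$$\psi'(\gamma)=\frac{2e^{-\kappa\gamma}}{D(1-\gamma^2)}\int_{-1}^\gamma(\bar\lambda(x)-\lambda_0)e^{\kappa x}dx .$$

The integral vanishes at both endpoints, so $\psi$ is smooth on $[-1,1]$, and $\mathcal A\psi=\bar\lambda-\lambda_0$. Choose $\psi\ge0$, take $\tau=1$, and put

$$\xi_j=H(j)+2k_I\psi\big(n_j^\top R^\top\hat R(j)n_j\big),$$

where $n_j$ is the direction of $\tilde b(j)$. We have $\mathbb E_j\|n_{j+1}-n_j\|=O(\xi_j^{-1/2})$. By Lemma 2 and Dynkin's formula, the added term has mean increment $2k_I(\langle\bar\lambda\rangle-\lambda_0)+O(\xi_j^{-1/4})$. Hence

$$\mu_j=k_I^2s,\qquad\delta_j=\delta+O(\xi_j^{-1/4}).\tag{14}$$

Lemma 4 now proves 1)–3) outside the borderline cases. Its part 3) gives an invariant probability and, by Fatou's lemma, the finite moments. Its part 4), applied to a stationary start, gives the infinite moments. With $p=0$, the same part excludes an invariant probability when $\delta>0$.

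*Borderline cases.* If $\delta=2$, then (11) and (14) show that $\ln\xi_j-\xi_j^{-1/8}$ has negative mean increment for large $\xi_j$. The proof of Lemma 4(1) gives recurrence.

If $\delta\le0$, put $a=1-\delta/2$ and $F(h)=h^a-h^{a-1/8}$. For large $\xi_j$, the mean increment of $F(\xi_j)$ is at least $c\xi_j^{a-9/8}$. Under any invariant probability, the proof of Lemma 4(4) gives

$$0<c\,\mathbb E[\xi^{a-9/8};\xi\ge h_1]\le C\,\mathbb E[\xi^{a-1};\xi>L]+C/L$$

for all large $L$. For $\delta=0$ this is impossible, so no invariant probability exists. For $\delta<0$ it forces $\mathbb E\|\tilde b\|^{-\delta}=\infty$.

*The limit law.* If $\delta>0$, the probability of each compact set tends to zero, so $\mathbb E\xi_j^{-1/4}\to0$. By (14), $\mathbb E\xi_j\sim k_I^2s\delta j$. Induction in (11), with Jensen's inequality for the remainder, gives

$$\mathbb E\xi_j^k\sim(k_I^2sj)^k\,\delta(\delta+2)\cdots(\delta+2k-2)$$

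for every integer $k\ge1$. These limiting moments determine the chi-squared law. Increments of $\tilde b$ within a block are bounded in $L^2$, so 4) follows.

*Uniform rotation.* Let $\Omega$ be constant and put $\mathcal W=k_P\langle g\rangle-D\langle\phi\rangle$, so that $\langle\bar\lambda\rangle=k_P\langle G\rangle+\mathcal W$. Let $\rho_*$ be the probability density proportional to $e^{2\kappa\phi}$. The relative Fisher information is

$$\mathcal I_*=\int\rho\,\|\nabla\ln(\rho/\rho_*)\|^2=\mathcal I-8\kappa\mathbb E\phi+4\kappa^2\mathbb Eg.$$

By (8), $\langle\mathcal I_*\rangle\le4\kappa\mathcal W/D+o(1)$. The Poincaré inequality for $\rho_*$, applied to $\sqrt{\rho/\rho_*}$, gives $\int|\rho-\rho_*|\le C\sqrt{\mathcal I_*}$. Since $\int G\rho_*=\vartheta/2$, for every $\epsilon>0$ we obtain

$$|\langle\bar\lambda\rangle-\lambda_0|\le\epsilon+C_\epsilon\mathcal W+o(1).$$

On the other hand, $\frac d{dt}\mathbb E\phi=\mathbb E[\dot m^\top u+k_Pg-D\phi]$ and $\dot m^\top u=-\Omega^\top\bar\sigma$. Thus $\mathcal W=\Omega^\top\langle\bar\sigma\rangle+o(1)$.

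By (3), using the admissible sequence $H\mp2C_\epsilon\Omega^\top\tilde b+\text{const}$ replaces $\langle\bar\lambda\rangle$ in (10) by $\langle\bar\lambda\rangle\pm C_\epsilon\mathcal W+o(1)$. For large $\tau$ and $\xi_j$, one sign gives $\delta_j\le\delta+C\epsilon$ and the other gives $\delta_j\ge\delta-C\epsilon$. Each part of Lemma 4 needs only one of these bounds, and $\epsilon$ is arbitrary. ∎

**Remark 1.** Since $G$ increases with $\gamma$, $\vartheta$ increases from $\frac23$ to $1$ as $\kappa$ goes from $0$ to $\infty$. Gyro noise, however strong, therefore lowers the thresholds on $\nu$ by less than one third.

### 4.3. Divergence under Small Sensor Biases

**Theorem 3.** Fix any gains, weights, directions and noise intensities satisfying Assumption 1. Let $\beta_i=\varepsilon\beta_i^0$ for $i\ge1$, where $B_0=\sum k_iv_i(\beta_i^0)^\top$ has rank at least two. There are $\varepsilon_0,C>0$, depending on these data, such that for each $0<\varepsilon\le\varepsilon_0$ the filter diverges along some smooth periodic motion with constant position and $\bar\Omega\le C/\varepsilon$.

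For two directions, the rank condition says that their bias vectors are linearly independent.

**Proof.** We make the last term of (6) strongly negative on average, for every $n$ and $u(t_0)$.

*Step 1: response to a small constant input.* Consider (5) with a small constant $m$. The noise generator preserves the spherical harmonics of degree two and is negative definite on them. Hence $\mathbb E[uu^\top]=\frac13\mathbf I+O(\|m\|+e^{-ct})$ after time $t$. By (9),

$$\mathbb Eu=\tfrac23k_PJ^{-1}m+O(\|m\|^2+e^{-ct}).\tag{15}$$

Put $K=\frac23k_PB_0^\top J^{-1}M$. The range of $M$ is the span of the $v_i$. The matrix $J$ preserves this span, and $B_0^\top$ vanishes on its orthogonal complement. Thus $\operatorname{rank}K=\operatorname{rank}B_0\ge2$.

*Step 2: a schedule that works for every axis.* Let $R_1,\dots,R_{24}$ be the rotations of the cube. Their sum is zero. By Schur orthogonality, $\sum_j(R_j)_{ab}(R_j)_{a'b'}$ is $8$ if $(a,b)=(a',b')$ and zero otherwise. With the standard basis $e_a$, put $\theta_j=\sum_aKe_a\times R_j^\top e_a$. Then

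$$\sum_j\theta_j^\top(KR_jn\times n)=8\sum_a\|Ke_a\times n\|^2.$$

The right side has a positive minimum over unit vectors $n$, because $\operatorname{rank}K\ge2$.

Drive (5) by $A(t)=\alpha MR_j$ on $((j-1)T,jT]$. Choose $\alpha\in(0,1)$ small and then $T$ large. By (15), there is $c_0>0$ such that

$$\sum_j\theta_j^\top\big(B_0^\top\mathbb Eu(jT)\times n\big)\ge2c_0\tag{16}$$

for all $n$ and $u(0)$.

*Step 3: realization by rotations.* Each $\alpha R_j$ is a convex combination of rotations. Rapid switching therefore gives smooth $24T$-periodic motions $R^{(k)}$ that converge weakly to this schedule. We may take $R^{(k)}$ to be at rest on each interval $I_j=[jT-1/k,jT]$. The weak limit of $A=MR^{(k)}+\varepsilon B_0$ is unchanged if $\varepsilon\le1/k$ and the attitude is modified arbitrarily on the $I_j$.

The process $\Psi^\top u$ solves an ordinary differential equation whose right side is bounded, Lipschitz in the state, and linear in $A$. Arzelà–Ascoli, uniqueness and bounded convergence show that $\mathbb Eu$ converges as $k\to\infty$. The convergence is uniform in time, $n$, $u(0)$, $\varepsilon\le1/k$ and the modifications. By (9), $\mathbb Eu$ is also uniformly Lipschitz in time.

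We can thus fix $k$ so that (16) holds with lower bound $c_0$ when the times $jT$ are replaced by any $t_j\in I_j$. Set $\varepsilon_0=1/k$.

*Step 4: full turns.* Let $\Gamma>0$. On each $I_j$ with $\theta_j\ne0$, rotate the body smoothly and monotonically about the body axis $-\theta_j$. Use the whole number of turns nearest to $\Gamma\|\theta_j\|/(2\pi\varepsilon)$. The motion remains smooth and periodic. By Step 3,

$$\int_0^{24T}\Omega^\top(B^\top\mathbb Eu\times n)\,dt\le-\Gamma c_0+C\varepsilon,$$

where $C\varepsilon$ covers the rounding and the motion outside the $I_j$.

The other terms of (6) are bounded independently of $\Gamma$ and $\varepsilon$. Take $\tau=24T$ and fix $\Gamma$ large. Then (10) gives $\delta_j\ge3$ for large $\xi_j$, and Lemma 4(2) gives divergence. The inserted turns need speed at most $C/\varepsilon$. ∎

**Remark 2.** The order $1/\varepsilon$ is optimal for the geometries and small noise levels of Theorem 1(1). That result excludes divergence along every motion with $\bar\Omega\le c/\varepsilon$, for small $c$ and $\varepsilon$.

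**Remark 3.** The filter in [1] has a leakage term in its bias law. Suppose $-k_b\hat b_\Omega\,dt$, with $k_b>0$, is added to the bias law in (1). By variation of constants, $\hat b_\Omega(t)$ is a bounded term plus a stochastic integral with uniformly bounded quadratic variation. All its moments are then bounded, whatever the noise, biases and motion. Leakage alone removes the gyro-bias instabilities above, with no change of potential.

## 5. Worked Example

The following values come from the formulas, and no simulation is used. Take isotropic unbiased sensors with $k_P=1$, $s=0.01$ and $q=0.09$. Then $\kappa=10$, $\vartheta\approx0.995$ and $\delta\approx3-99.5/k_I$. For a body at rest, Theorem 2 gives the following regimes, with rounded endpoints.

| Integral gain $k_I$ | Gyro-bias error |
|---|---|
| below $19.9$ | stationary law with finite variance |
| $19.9$ to $33.2$ | stationary law with infinite variance |
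| $33.2$ to $99.5$ | recurrent, with no stationary law |
| above $99.5$ | almost sure divergence |

The linearized attitude loop has characteristic polynomial $x^2+x+k_I$ on each axis and is stable in all four regimes. At $k_I=1$ the critical moment is about $96.5$, so a moderate tuning is far from the noise threshold. By Theorem 1(4), all errors are bounded in mean square along every motion satisfying Assumption 2 if $k_I\le7$.

## 6. Conclusion

The complementary pose filter (1)–(2) tolerates isotropic velocity noise of any intensity when its direction sensors are accurate and nondegenerate. Errors in those sensors can destabilize it through the bias integrator. Direction noise has an exact threshold in the isotropic unbiased case at rest or in uniform rotation. Weak noise combined with small biases of rank at least two defeats every tuning along a suitable fast motion.

The results concern unnormalized vector readings and a cascade structure. They do not cover observers that feed the landmark innovation into the gyro-bias law, and they do not explain the particular simulation in [1]. Exact thresholds for anisotropic sensors remain open. So does the time needed to escape from a good initial estimate, which may be very long under weak noise.

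## Appendix A. The Position Loop

We prove (13) for a fixed $a>1$. Put $e=\hat z-z_0$ and $w=\tilde b_V$. The Itô form of (2) is

$$\begin{aligned}de={}&-\big[(\Omega+\tilde b)\times e+w+l_Pe+\tilde b\times z_0+\Omega\times\beta_0+q\hat z\big]dt\\&-\sqrt q\,dW_\Omega\times\hat z-\sqrt{q_V}\,dW_V+l_P\sqrt{r_0}\,dW_0,\\ dw={}&l_Ie\,dt-l_I\sqrt{r_0}\,dW_0 .\end{aligned}$$

Write $\mathcal L$ for the drift. By (4), $H$ has bounded drift and diffusion coefficient $O(\sqrt H)$. Since $z_0$ is bounded, Young's inequality gives

$$\mathcal L\big(H^2+\|e\|^2+\|w\|^2/l_I\big)\le-l_P\|e\|^2+CH,$$

$$\mathcal L\frac{e^\top w}H\le-\frac{\|w\|^2}{2H}+C(1+\|e\|^2).$$

In the first estimate the terms in $e^\top w$ cancel, and the gyro noise contributes only $2qz_0^\top\hat z$ to the drift of $\|e\|^2$.

For small $\epsilon>0$, define

$$U=H^2+\|e\|^2+\|w\|^2/l_I+\epsilon\,e^\top w/H.$$

This is comparable to $H^2+\|e\|^2+\|w\|^2$. Its drift is $O(U)$, and its quadratic variation rate is at most $CU(H+\epsilon^2\|e\|^2)$. Taking $\epsilon$ small in terms of $a$, Itô's formula gives

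$$\mathcal LU^{a/2}\le U^{a/2-1}\Big(-c\frac UH+CH\Big)\le-cU^{(a-1)/2}+CH^{a-1}.$$

For the last inequality, either $U/H^2$ is large and the negative term dominates, with $U/H\ge c\sqrt U$, or $U$ is comparable to $H^2$.

The process $\ln U$ has bounded coefficients, so $\mathbb E_jU(t)^{(a-1)/2}\ge cU_j^{(a-1)/2}$ throughout the block. Also $\mathbb E_jH(t)^{a-1}\le C\xi_j^{a-1}$. Integrating over the block proves (13). ∎
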